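# Algebraic stability implies gradient stability: a regularization interpretation of implicit Runge–Kutta methods for weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point method decreases a Moreau envelope of a weakly convex function, with time steps limited only by the weak convexity. We prove that every algebraically stable Runge–Kutta method behaves in the same way. This includes the Gauss, Radau IA, Radau IIA and Lobatto IIIC methods of all orders. Applied to a $c$-weakly convex function with time step $\lambda\le\kappa/c$, such a method decreases a regularized function comparable to the Moreau envelope. The constant $\kappa$ depends on the method alone, and no smoothness is required. Complexity bounds, absence of spurious dynamics and convergence of the iterates follow. We also prove an equivalence theorem: under the standard solvability condition, a Runge–Kutta method has the strong form of this descent property if and only if it drives the gradient to zero on convex problems.

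*Key words and phrases.* Weak convexity, Moreau envelope, Runge–Kutta method, algebraic stability, gradient stability.

## 1. Introduction

Implicit methods are used in optimization, and in the simulation of dissipative equations, because they allow long time steps. For the proximal point method this is well understood. If $f+\frac c2\|\cdot\|^2$ is convex, the method finds stationary points with steps of order $1/c$, however stiff or nonsmooth $f$ may be. Hoheisel, Laborde and Oberman [HLO20] explained this by regularization. They showed that the $\theta$-method for

$$\frac{dx(t)}{dt}\in-\partial f(x(t)) \tag{GF}$$

with time step $\lambda$ is gradient descent on the Moreau envelope $e_{\theta\lambda}f$. For $\theta\ge\frac12$ and $c\lambda\theta<1$ the envelope therefore cannot increase, although $f$ can.

The $\theta$-methods are the one-stage Runge–Kutta methods, and $\theta\ge\frac12$ is exactly their condition of *algebraic stability* [BB79], [Cro79]. For any number of stages, algebraic stability preserves contractivity [HW96] and dissipativity [HS94]. Stuart and Humphries [SH94], [SH96] studied a third property, *gradient stability*: the discretization of a weakly convex gradient system should again have a Lyapunov function. To the best of our knowledge, it has remained open whether algebraic stability implies this under a step restriction in terms of $c$ alone.

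The earlier results are of three kinds. First, gradient stability is known for $\theta$-methods and for certain backward differentiation formulas [ES93], [SH96], [MP10], [BPA20]. Second, algebraically stable methods preserve the gradient structure on an absorbing set when the step is small relative to the Lipschitz constant of $\nabla f$ there [HS94]. Hairer and Lubich [HL14] showed that they decrease $f$ itself under a step restriction, but no such restriction can depend on $c$ alone (Example 5.4). Third, special schemes have been designed to decrease $f$ [ZEG20], [FTY22].

In this paper we settle the question. For every algebraically stable method there is $\kappa>0$ such that, whenever $\lambda c\le\kappa$, the method decreases a function $V$ with

$$|V-e_\lambda f|\le C\lambda\|\nabla e_\lambda f\|^2$$

(Theorem 4.4). The decrease is proportional to $\lambda\|\nabla e_\lambda f\|^2$ at a stage point. For the Radau and Lobatto IIIC methods it is also proportional to this quantity at the iterate. The constants are independent of $f$ and of the dimension, and $f$ may take the value $+\infty$. Theorem 5.3 goes beyond algebraic stability. It shows that mere convergence on convex problems is equivalent to the stronger of these two estimates on weakly convex problems.

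The main difficulty is that the new iterate need not be a stage point, and that the Gauss methods have no numerical dissipation. We therefore compare the stages of each step with those of all later steps. The resulting sum telescopes up to a small error (Lemma 4.3).

Several ideas are borrowed. The Moreau envelope is used as a potential for subgradient methods in [DD19]. Summing monotonicity inequalities over time lags is the multiplier technique of [ZF68]; see also [LRP16]. Section 5 uses convex interpolation [THG17], an averaging over time shifts similar to that in [GTD23], and the available storage of [Wil72].

## 2. Preliminaries

Throughout, $H$ is a real separable Hilbert space.

### 2.1. Weakly convex functions

For $c\ge0$, let $\Gamma_c$ be the set of $f:H\to\mathbb R\cup\{+\infty\}$ for which $f+\frac c2\|\cdot\|^2$ is closed, proper and convex. For such $f$ we have $g\in\partial f(x)$ if and only if

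$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac c2\|y-x\|^2\qquad(y\in H). \tag{1}$$

The Moreau envelope is $e_\lambda f(x)=\min_u\{f(u)+\frac1{2\lambda}\|x-u\|^2\}$, and $P_\lambda f(x)$ denotes the minimizer. The following facts are in [HLO20, Section 3.1] for $\mathbb R^n$. They hold equally in $H$, because $P_\lambda f$ is a rescaled proximal mapping of a convex function [BC11].

**Proposition 2.1.** *Let $f\in\Gamma_c$ and $\lambda c\le\frac12$.*

a) *$P_\lambda f$ is single-valued and $(1-\lambda c)^{-1}$-Lipschitz. Moreover, $P_\lambda f(p+\lambda q)=p$ if and only if $q\in\partial f(p)$.*

b) *$\nabla e_\lambda f=\frac1\lambda(\mathrm{id}-P_\lambda f)$ is $\frac1\lambda$-Lipschitz.*

c) *$f$ and $e_\lambda f$ have the same infimum and the same stationary points.*

### 2.2. Runge–Kutta discretizations

A *method* is a pair $(A,b)\in\mathbb R^{s\times s}\times\mathbb R^s$ with $\sum_ib_i=1$. A *step* for (GF) from $x$ to $x^+$ is any solution of

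$$X_i=x-\lambda\sum_ja_{ij}g_j,\qquad g_i\in\partial f(X_i),\qquad x^+=x-\lambda\sum_ib_ig_i. \tag{2}$$

A *trajectory* is an infinite sequence of consecutive steps $(x^k,X_i^k,g_i^k)_{k\ge0}$. We do not assume that (2) has only one solution. For invertible $A$ we put $R(\infty)=1-b^TA^{-1}\mathbf 1$.

**Definition 2.2.** The method is *algebraically stable* if all $b_i>0$ and the matrix $M$ with entries

$$M_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j$$

is positive semidefinite.

Allowing $b_j=0$ adds nothing. In that case $M_{jj}=0$ forces $b_ia_{ij}=0$ for all $i$, so the stages of weight zero can be deleted. The Gauss, Radau IA, Radau IIA and Lobatto IIIC methods are algebraically stable and have invertible $A$. For the last three families $R(\infty)=0$, while $|R(\infty)|=1$ for the Gauss methods [HW96, Chapter IV].

We use the following quantitative form of gradient stability. Remark 4.6 relates it to the classical one.

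**Definition 2.3** (Gradient stability)**.** A method is *gradient stable* if there are $\kappa\in(0,\frac12]$ and $\gamma,C>0$, depending only on $(A,b)$, with the following property. For every $H$, every $f\in\Gamma_c$ that is bounded below, and every $\lambda>0$ with $\lambda c\le\kappa$, there is $V:H\to\mathbb R$ with

$$|V-e_\lambda f|\le C\lambda\|\nabla e_\lambda f\|^2,\qquad V-\inf f\ge\gamma\,(e_\lambda f-\inf f), \tag{3}$$

such that every trajectory satisfies

$$V(x^{k+1})\le V(x^k)-\gamma\Big(\lambda\|\nabla e_\lambda f(X_1^k)\|^2+\frac1\lambda\max_{i,j}\|X_i^k-X_j^k\|^2\Big). \tag{4}$$

The method is *strongly gradient stable* if, in addition,

$$V(x^{k+1})\le V(x^k)-\gamma\lambda\|\nabla e_\lambda f(x^k)\|^2. \tag{5}$$

*Notation:* Replacing $(f,c)$ by $(\lambda f,\lambda c)$, we take $\lambda=1$ in all lemmas and proofs, and we write $e=e_1f$ and $P=P_1f$. Unless stated otherwise, the positive constants $C,\gamma$ and those implicit in $O(\cdot)$ depend only on the method. They may change from line to line.

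Expanding $\|x^+-z\|^2$ and substituting $x=X_i+\sum_ja_{ij}g_j$ gives the classical identity

$$\|x^+-z\|^2=\|x-z\|^2-2\sum_ib_i\langle g_i,X_i-z\rangle-\sum_{i,j}M_{ij}\langle g_i,g_j\rangle\qquad(z\in H). \tag{6}$$

## 3. The stage equations for weakly convex functions

In Sections 3 and 4 we work under the following hypothesis.

**Assumption 1.** The method is algebraically stable and $f\in\Gamma_c$.

Identity (6) bounds the new iterate. For subdifferentials, it also bounds the stages.

**Lemma 3.1** (A priori bounds)**.** *There is $\kappa_0\in(0,\frac18]$ such that the following holds for $c\le\kappa_0$. If $q\in\partial f(p)$ and $\Omega=\|x-p\|+\|q\|$, then every step from $x$ satisfies*

$$\|X_i-p\|\le C\Omega,\qquad|f(X_i)-f(p)|\le C\Omega^2,\qquad\|x^+-p\|^2\le\|x-p\|^2+C\|q\|\Omega+Cc\,\Omega^2 .$$

*Proof.* We may assume $p=0$ and $f(p)=0$. Put $Z=\max_i\|X_i\|$ and $\eta=\|q\|Z+\frac c2Z^2$. By (1),

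$$-\eta\le f(X_i)\le\langle g_i,X_i\rangle+\eta .$$

By (6), $\|x^+\|^2+2\sum_ib_i\langle g_i,X_i\rangle\le\|x\|^2$. As the weights are positive, it follows that

$$\|x^+\|^2\le\|x\|^2+4\eta,\qquad|\langle g_i,X_i\rangle|+|f(X_i)|\le C(\|x\|^2+\eta). \tag{7}$$

Using (1) again,

$$\langle g_j,X_i\rangle\le\langle g_j,X_j\rangle+f(X_i)-f(X_j)+2cZ^2\le C(\|x\|^2+\eta).$$

In the other direction,

$$\sum_jb_j\langle g_j,X_i\rangle=\langle x-x^+,X_i\rangle\ge-2(\|x\|+\sqrt\eta)Z .$$

Hence $|\langle g_j,X_i\rangle|\le C\big(\|x\|^2+\eta+(\|x\|+\sqrt\eta)Z\big)$ for all $i,j$. Since $\|X_i\|^2=\langle x,X_i\rangle-\sum_ja_{ij}\langle g_j,X_i\rangle$, a bound of the same form holds for $Z^2$. Young's inequality gives

$$Z^2\le C(\|x\|^2+\eta)=C\big(\|x\|^2+\|q\|Z+\tfrac c2Z^2\big).$$

For small $c$ we obtain $Z\le C\Omega$. The other two claims follow from (7). □

**Corollary 3.2** (Slow growth)**.** *For every $t>1$ there are $\kappa(t)\in(0,\kappa_0]$ and $C(t)$ such that the following holds for $c\le\kappa(t)$. With $p=P(x^0)$ and $\delta=\|\nabla e(x^0)\|$, every trajectory satisfies*

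$$\|x^k-p\|^2+\|X_i^k-p\|^2+|f(X_i^k)-f(p)|\le C(t)\,t^k\delta^2 .$$

*Proof.* Apply Lemma 3.1 with $q=x^0-p$. For small $c$, the numbers $a_k=\|x^k-p\|^2+\delta^2$ satisfy

$$a_{k+1}\le(1+Cc)a_k+C\delta\sqrt{a_k}\le t\,a_k+C(t)\delta^2 .$$

Thus $a_k\le C(t)t^k\delta^2$, and Lemma 3.1 gives the rest. □

**Proposition 3.3** (Existence)**.** *Let $H=\mathbb R^n$ and $\lambda c\le\kappa_0/2$. If $f$ is finite or $A$ is invertible, then (2) has a solution for every $x$.*

*Proof.* Suppose first that $f$ is $\mathcal C^1$ and $c\le\kappa_0$. For $\tau\in[0,1]$, every solution of $X_i=x-\tau\sum_ja_{ij}\nabla f(X_j)$ is a step for $\tau f$. By Lemma 3.1 it satisfies $\|X_i-x\|\le C\|\nabla f(x)\|$. Schaefer's fixed point theorem gives a solution for $\tau=1$.

In general, Proposition 2.1 shows that $e_\nu f$ is $\mathcal C^1$ and $\frac c{1-\nu c}$-weakly convex for small $\nu>0$. It therefore admits a step $(X^\nu,g^\nu)$. Fix $q\in\partial f(p)$. Since $\nabla e_\nu f(p+\nu q)=q$, Lemma 3.1 bounds $X^\nu$ as $\nu\to0$. The points $P_\nu f(X_i^\nu)=X_i^\nu-\nu g_i^\nu$ are then bounded too, and $g_i^\nu$ is a subgradient of $f$ there. Either hypothesis now bounds $g^\nu$. As the graph of $\partial f$ is closed, any cluster point solves (2). □

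## 4. Runge–Kutta methods as descent methods

Fix a trajectory and put

$$Y^k=\sum_ib_iX_i^k,\qquad F_k=\sum_ib_if(X_i^k),\qquad m_k=\sum_{i,j}M_{ij}\langle g_i^k,g_j^k\rangle\ge0 .$$

To compare two steps $k$ and $l$, we use

$$\Phi_{kl}=\tfrac12\|x^k-Y^l\|^2,\qquad D_{kl}=\sum_{i,j}b_ib_j\|X_i^k-X_j^l\|^2,$$

$$E_{kl}=\sum_{i,j}b_ib_j\langle g_i^k-g_j^l,X_i^k-X_j^l\rangle+2cD_{kl}+\tfrac12(m_k+m_l).$$

Finally, let $d_k$ be the diameter of the set of the $2s$ stage points of steps $k$ and $k+1$, and let $\hat E_k=E_{kk}+E_{k,k+1}+E_{k+1,k+1}$.

The symmetric quantity $E_{kl}$ measures how far $f$ is from being affine between the two steps.

**Lemma 4.1** (Linearization error)**.** *For all $k,l,i,j$ the following hold:*

a) $E_{kl}=\Phi_{kl}-\Phi_{k+1,l}+\Phi_{lk}-\Phi_{l+1,k}+2cD_{kl}$.

b) *$0\le m_l\le2E_{kl}$, and $f(X_j^l)=f(X_i^k)+\langle g_i^k,X_j^l-X_i^k\rangle+O(E_{kl})$.*

*Proof.* a) By (6),

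$$\Phi_{kl}-\Phi_{k+1,l}=\sum_ib_i\langle g_i^k,X_i^k-Y^l\rangle+\tfrac12m_k. \tag{8}$$

Add the same identity with $k$ and $l$ exchanged.

b) Let $g\in\partial f(X)$ and $g'\in\partial f(X')$. Put $\beta=f(X')-f(X)-\langle g,X'-X\rangle$, and define $\beta'$ with the roles exchanged. Both numbers are at least $-\frac c2\|X-X'\|^2$, so

$$|\beta|\le\beta+\beta'+2c\|X-X'\|^2=\langle g-g',X-X'\rangle+2c\|X-X'\|^2 .$$

Now $E_{kl}-\frac12(m_k+m_l)$ is a sum of these nonnegative right-hand sides with weights $b_ib_j>0$. □

Up to these errors, the method behaves like gradient descent.

**Lemma 4.2.** *For $c\le\frac18$ the following hold:*

a) $\gamma d_k^2\le F_k-F_{k+1}+C\hat E_k$.

b) $\|\nabla e(X_1^k)\|^2\le C(d_k^2+\hat E_k)$.

c) *If $A$ is invertible and $|R(\infty)|<1$, then $\|\nabla e(x^k)\|^2\le C(d_k^2+\hat E_k)$.*

*Proof.* In this proof, $X,X'$ are stage points and $g$ is a stage subgradient of steps $k$ and $k+1$.

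a) By Lemma 4.1 b), $\langle g,X-X'\rangle=f(X)-f(X')+O(\hat E_k)$. By (2), the vector $\Delta=Y^k-Y^{k+1}$ is a fixed linear combination of the $2s$ subgradients, with coefficient sum $1$. Hence

$$\langle\Delta,X-X'\rangle=f(X)-f(X')+O(\hat E_k),$$

and averaging gives $\|\Delta\|^2=F_k-F_{k+1}+O(\hat E_k)$. The vector $X-X'$ is also a fixed linear combination of these subgradients, with coefficient sum $\tau$, say. Therefore

$$\|X-X'\|^2=\tau\big(f(X)-f(X')\big)+O(\hat E_k)=\tau\langle\Delta,X-X'\rangle+O(\hat E_k).$$

It follows that $d_k^2\le C\|\Delta\|^2+C\hat E_k$, which proves a).

b) Let $X=X_1^k$, $p=P(X)$ and $v=X-p=\nabla e(X)$. Then $f(X)-f(p)\ge\frac12\|v\|^2$. If $g$ belongs to the stage point $X'$, then Lemma 4.1 b) and (1) give

$$\langle g,v\rangle=\langle g,X-X'\rangle+\langle g,X'-p\rangle\ge f(X)-f(p)-C\hat E_k-\tfrac c2\|X'-p\|^2\ge\tfrac38\|v\|^2-C(d_k^2+\hat E_k).$$

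So either the claim holds, or $v\ne0$ and, with $w=v/\|v\|$,

$$u_i^l:=\langle g_i^l,w\rangle\ge\tfrac14\|v\|\qquad(1\le i\le s,\ l=k,k+1).$$

In the second case put $z^l=\frac12(x^l+x^{l+1})$. By (2),

$$\sum_ib_iu_i^l\langle z^l-X_i^l,w\rangle=\tfrac12\sum_{i,j}M_{ij}u_i^lu_j^l\in[0,\tfrac12m_l].$$

Divide by $\sum_ib_iu_i^l\ge\frac14\|v\|$. This yields a convex combination $Z^l$ of the $X_i^l$ with $0\le\langle z^l-Z^l,w\rangle\le2m_l/\|v\|$. Since $z^k-z^{k+1}=\frac12\sum_ib_i(g_i^k+g_i^{k+1})$, we obtain

$$\tfrac14\|v\|\le\langle z^k-z^{k+1},w\rangle\le d_k+2m_k/\|v\| .$$

Hence $\|v\|^2\le16(d_k^2+m_k)$, and the claim holds again.

c) The vector $a=A^{-1}\mathbf 1$ satisfies $a^TMa=2b^Ta-(b^Ta)^2=1-R(\infty)^2>0$. By (2), $g_i^k=a_i(x^k-X_1^k)+O(d_k)$. The triangle inequality for the seminorm defined by $M$ gives $\|x^k-X_1^k\|\le C(\sqrt{m_k}+d_k)$. Now use b) and the Lipschitz continuity of $\nabla e$. □

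It remains to show that the errors $E_{kl}$ are themselves dissipated. The next lemma is the key step. Its remainder involves only $E_{kl}$, and not $E_{kk}$ or $E_{ll}$.

**Lemma 4.3.** *Let $\sigma=\mathbf 1^TM\mathbf 1\ge0$. There are numbers $h_k$, each depending only on step $k$, such that*

$$\Phi_{kl}-\Phi_{l+1,k}=h_k-h_l+O(E_{kl}),\qquad h_k=\Phi_{kk}+\sigma F_k+O(E_{kk}).$$

*Proof.* Put $\omega=A^Tb$ and $\theta=\sum_j\omega_j$, so that $\sigma=2\theta-1$. Then

$$x^k-Y^k=\sum_j\omega_jg_j^k,\qquad x^{l+1}-Y^l=\sum_j(\omega_j-b_j)g_j^l .$$

Expand $\Phi_{kl}$ about $Y^k$ and $\Phi_{l+1,k}$ about $Y^l$. The terms $\frac12\|Y^k-Y^l\|^2$ cancel, and

$$\Phi_{kl}-\Phi_{l+1,k}=\Phi_{kk}-\Phi_{l+1,l}+\sum_j\omega_j\langle g_j^k,Y^k-Y^l\rangle-\sum_j(\omega_j-b_j)\langle g_j^l,Y^l-Y^k\rangle. \tag{9}$$

Let $\psi_j^k=f(X_j^k)+\langle g_j^k,Y^k-X_j^k\rangle$. Averaging Lemma 4.1 b) over the stages of step $l$ gives

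$$\langle g_j^k,Y^k-Y^l\rangle=\psi_j^k-F_l+O(E_{kl}). \tag{10}$$

By (8),

$$\sum_jb_j\psi_j^l=F_l-\Phi_{ll}+\Phi_{l+1,l}+\tfrac12m_l .$$

Insert this into (9), together with (10) for both $(k,l)$ and $(l,k)$. The result is

$$\Phi_{kl}-\Phi_{l+1,k}=h_k-h_l+\tfrac12m_l+O(E_{kl}),\qquad h_k:=\Phi_{kk}+\sum_j\omega_j\psi_j^k+(\theta-1)F_k .$$

The first claim follows because $m_l\le2E_{kl}$. The second follows from (10) with $l=k$, which reads $\psi_j^k=F_k+O(E_{kk})$. □

**Theorem 4.4** (Algebraic stability implies gradient stability)**.** *For every algebraically stable Runge–Kutta method the following hold:*

a) *The method is gradient stable.*

b) *If $A$ is invertible, the method is strongly gradient stable if and only if $|R(\infty)|<1$.*

c) *The function $V$ can be taken continuous whenever (2) has a unique solution depending continuously on $x$.*

*Proof.* Normalize $\inf f=0$ and fix a trajectory. We will choose $\rho\in(0,1)$, then $r\in[\sqrt\rho,1)$, and finally $\kappa\le\kappa(t)$ with $t=r^{-1/2}$. All three depend only on the method.

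Let $p$ and $\delta$ be as in Corollary 3.2. By that corollary and Lemmas 4.1 a) and 4.3,

$$\Phi_{kl}+D_{kl}+E_{kl}+d_k^2+|F_k-f(p)|+|h_k-\sigma f(p)|\le C(t)\,t^{\max\{k,l\}}\delta^2. \tag{11}$$

Since $t\rho\le tr<1$, all series below converge absolutely. For a sequence $a$, write $a_k^+=a_{k+1}$ and $[a]=\sum_{k\ge0}r^ka_k$. If $a\ge0$, then

$$\sum_{k\ge0}r^ka_{k+j}\le\rho^{-j/2}[a]\qquad(j\ge0). \tag{12}$$

*Step 1: summation over time lags.* Define

$$\mathcal E_k=\tfrac12E_{kk}+\sum_{\ell\ge1}\rho^\ell E_{k,k+\ell},\qquad U'_k=\sum_{\ell\ge0}\rho^\ell\Phi_{k,k+\ell},\qquad U''_k=\sum_{\ell\ge0}\rho^\ell h_{k+\ell},$$

and $U=U'+U''$. Insert Lemma 4.1 a) into $\mathcal E_k$. The terms containing $\Phi$ add up to

$$U_k'-\rho U'_{k+1}-(1-\rho)\sum_{\ell\ge0}\rho^\ell\Phi_{k+\ell+1,k}=\rho(U'_k-U'_{k+1})+(1-\rho)\sum_{\ell\ge0}\rho^\ell\big(\Phi_{k,k+\ell}-\Phi_{k+\ell+1,k}\big).$$

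Apply Lemma 4.3 to the last sum, and note that

$$(1-\rho)\sum_{\ell\ge0}\rho^\ell(h_k-h_{k+\ell})=\rho(U''_k-U''_{k+1}).$$

With a constant $C_0$ independent of $\rho$, we obtain

$$\mathcal E_k\le\rho(U_k-U_{k+1})+C_0(1-\rho)\mathcal E_k+2c\sum_{\ell\ge0}\rho^\ell D_{k,k+\ell}.$$

Fix $\rho$ with $C_0(1-\rho)\le\frac12$. Until $r$ is chosen, constants may depend on $\rho$ but not on $r$. We have $D_{k,k+\ell}\le(\ell+1)\sum_{j=0}^\ell d_{k+j}^2$. Using (12) and $\sum_\ell(\ell+1)^2\rho^{\ell/2}<\infty$, we conclude that

$$[\mathcal E]\le2\rho[U-U^+]+Cc[d^2]. \tag{13}$$

*Step 2: absorbing the weak convexity.* Since $\hat E_k\le C(\mathcal E_k+\mathcal E_{k+1})$, Lemma 4.2 a) and (12) give

$$\gamma_1[d^2]\le[F-F^+]+C_1[\mathcal E].$$

Multiply by $\varepsilon=1/(2C_1)$ and add (13). Put $T=\mathcal E+d^2$ and $W'=2\rho U+\varepsilon F$. For small $c$ there is then $\gamma_2>0$ with

$$2\gamma_2[T]\le[W'-W'^+]. \tag{14}$$

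*Step 3: positivity.* By Lemma 4.3, $h_l\ge-CE_{ll}\ge-2CT_l$. So for a sufficiently large constant $K$, the sequence

$$W_k=W_k'+N_k,\qquad N_k=K\sum_{\ell\ge0}\rho^\ell T_{k+\ell},$$

satisfies

$$W_k\ge2\rho\Phi_{kk}+\varepsilon F_k+d_k^2\ge\gamma\,e(x^k)\ge0. \tag{15}$$

Here we used

$$e(x^k)\le\sum_ib_i\big(f(X_i^k)+\tfrac12\|x^k-X_i^k\|^2\big)\le F_k+\Phi_{kk}+\tfrac12d_k^2 .$$

By (12),

$$[N-N^+]=N_0-(1-r)[N^+]\ge-C(1-r)[T].$$

Fix $r$ so close to $1$ that $C(1-r)\le\gamma_2$, and then fix $\kappa$. With (14) we get

$$[W]-[W^+]\ge\gamma_2[T]. \tag{16}$$

*Step 4: the function $V$.* Let $\Lambda=2\rho\sigma/(1-\rho)+\varepsilon>0$. By (11), $|W_k-\Lambda f(p)|\le Ct^k\delta^2$. Assign to the trajectory the number

$$\mathcal V=(1-r)[W]/\Lambda .$$

Then $|\mathcal V-f(p)|\le C\delta^2$. Since $e(x^0)=f(p)+\frac12\delta^2$, this and (15) show that $\mathcal V$ obeys both bounds in (3) at $x^0$.

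Let $\mathcal V^+$ be the number assigned to the trajectory with its first step removed. By (16) and Lemma 4.2 b),

$$\mathcal V-\mathcal V^+\ge\gamma(d_0^2+\hat E_0)\ge\gamma\Big(\|\nabla e(X_1^0)\|^2+\max_{i,j}\|X_i^0-X_j^0\|^2\Big). \tag{17}$$

Define $V(x)$ as the supremum of $\mathcal V$ over all trajectories starting at $x$, and put $V(x)=e(x)$ if there is none. Then (3) holds.

The right-hand side of (17) depends only on the first step, and that step may be followed by any trajectory starting at $x^1$. Taking the supremum over these proves (4) for $k=0$, and hence for all $k$. This is a).

If $|R(\infty)|<1$, Lemma 4.2 c) gives (5) in the same way. Conversely, let $f$ be the indicator function of $\{0\}$. Then $x^{k+1}=R(\infty)x^k$ and $\nabla e(x)=x$, so (3) and (5) force $|R(\infty)|<1$. This is b).

Under the hypothesis of c), the $X_i^k$ and $g_i^k$ are continuous functions of $x^0$. By (1), so are the values $f(X_i^k)$. The series defining $V$ converges locally uniformly by (11), which proves c). □

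**Corollary 4.5.** *Consider a trajectory of an algebraically stable method, where $f\in\Gamma_c$ is bounded below and $\lambda c\le\kappa$.*

a) *We have*
$$\sum_{k\ge0}\|\nabla e_\lambda f(X_1^k)\|^2\le\frac C\lambda\big(e_\lambda f(x^0)-\inf f\big).$$
*For a strongly gradient stable method the same holds with $x^k$ in place of $X_1^k$.*

b) *If $f$ is differentiable and the trajectory is periodic, then it is constant and $\nabla f(x^0)=0$.*

c) *Let $H=\mathbb R^n$ and let $f$ be level-bounded. Suppose that $f$ has a locally Lipschitz gradient or that the method is strongly gradient stable. Then $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$, and every accumulation point is stationary. If $f$ is also real-analytic or semialgebraic, then $\sum_k\|x^{k+1}-x^k\|<\infty$.*

*Proof.* a) Since $\frac12\|\nabla e\|^2\le e-\inf f$, (3) gives $0\le V-\inf f\le C(e-\inf f)$. Now sum (4) or (5).

b) $V$ is constant along the trajectory. By (4), the stage points of each step coincide and are stationary. Thus all $g_i^k$ vanish and $x^k=X_1^k$.

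c) Here constants may depend on $f$ and $x^0$. The envelope $e$ is level-bounded, so $\{x^k\}$ is bounded by (3). The stages are bounded by Lemma 3.1.

If $\nabla f$ is locally Lipschitz, comparison with $\nabla f(P(X_1^k))=\nabla e(X_1^k)$ gives

$$\|g_i^k\|\le C\big(\|\nabla e(X_1^k)\|+\|X_i^k-X_1^k\|\big).$$

By (2), this also bounds $\|x^k-X_1^k\|$. In both cases, therefore, $\delta_k=\|\nabla e(x^k)\|$ satisfies

$$V(x^k)-V(x^{k+1})\ge\gamma\delta_k^2,\qquad\|x^{k+1}-x^k\|\le C\delta_k,$$

the second inequality by Lemma 3.1. Hence $\delta_k\to0$, and the first assertions follow.

For the last assertion we argue as in [AB09]. Let $\bar x$ be an accumulation point. By (3), $v_k=V(x^k)-f(\bar x)$ decreases to $0$. The Łojasiewicz inequality [BDLS07] gives $\vartheta\in[\frac12,1)$ with $(f(p)-f(\bar x))_+^\vartheta\le C\|q\|$ whenever $q\in\partial f(p)$ and $(p,q)$ is near $(\bar x,0)$.

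Take $p=P(x^k)$. By (3), $v_k^\vartheta\le C\delta_k$ whenever $x^k$ lies in a certain neighborhood of $\bar x$. For such $k$, concavity gives

$$v_k^{1-\vartheta}-v_{k+1}^{1-\vartheta}\ge\gamma\|x^{k+1}-x^k\| .$$

Start at an index where $\|x^k-\bar x\|$ and $v_k$ are small, and sum. The sequence never leaves the neighborhood and has finite length. □

**Remark 4.6.** Let $f$ be $\mathcal C^1$ and level-bounded on $\mathbb R^n$, and suppose that (2) is uniquely solvable. By Lemma 3.1 the solution is locally bounded in $x$. It has a closed graph, so it is continuous. Then $V$ is continuous, bounded below and level-bounded, and it decreases strictly except at equilibria of (GF). The method is therefore a discrete gradient system in the sense of [SH96]. For the Gauss and Radau methods, unique solvability for small $\lambda c$ follows from Lemma 5.1 below.

**Remark 4.7** (Complexity)**.** For $c>0$ and $\lambda=\kappa/c$, Corollary 4.5 a) yields a point with $\|\nabla e_\lambda f\|\le\epsilon$ within $O(1+c(f(x^0)-\inf f)/\epsilon^2)$ steps. Up to a constant, this is the bound for the proximal point method.

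## 5. Perspectives on gradient stability

### 5.1. Gradient stability as a property of convex problems

We now drop algebraic stability. The matrix $A$ is *diagonally stable* if $QA+A^TQ$ is positive definite for some positive diagonal matrix $Q$. This is the standard condition for solvability of the stage equations [CHS83]. It holds for the Gauss and Radau methods, and for all diagonally implicit methods with positive diagonal [HW96, Section IV.14].

Write $G_k=\sum_i\|g_i^k\|^2$ and $S_N=\sum_{k<N}G_k$.

**Lemma 5.1.** *Let $A$ be diagonally stable, and let $f\in\Gamma_c$ with $c$ below a constant depending only on $A$. Then (2) has a unique solution, which is Lipschitz in $x$. Moreover,*

$$G_{k+1}+\|\nabla e(x^k)\|^2+\|\nabla e(X_i^k)\|^2+|f(X_i^k)-e(x^k)|+|e(x^{k+1})-e(x^k)|\le CG_k,$$

*and $G_k\le C\|\nabla e(x^k)\|^2$.*

*Proof.* The matrix $A$ is invertible, and $A^{-1}$ is strongly monotone on $H^s$ with the $Q$-weighted inner product. The stage equations read

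$$A^{-1}\mathbf 1x\in(A^{-1}-c)X+(\partial f+c)(X).$$

For small $c$, the operator on the right is maximal and strongly monotone, so it has a Lipschitz inverse defined everywhere [BC11].

Let $p=P(x)$. Then $X=\mathbf 1p$ solves the same inclusion with left-hand side $A^{-1}\mathbf 1p+\mathbf 1(x-p)$. Hence $\|X_i-p\|\le C\|x-p\|$, and $g=A^{-1}(\mathbf 1x-X)$ gives the last claim.

The points $x^{k+1}$, $X_i^k$ and $X_i^k+g_i^k$ all lie within $C\sqrt{G_k}$ of $x^k$. At the last of these, $\nabla e=g_i^k$ and $e=f(X_i^k)+\frac12\|g_i^k\|^2$. The remaining bounds follow from the Lipschitz continuity of $\nabla e$, together with $G_{k+1}\le C\|\nabla e(x^{k+1})\|^2$. □

**Lemma 5.2** (A convex limit)**.** *Let $A$ be diagonally stable. Consider a sequence of functions $f\in\Gamma_c$ with $c\to0$, each with a trajectory and an index $N$ such that $S_N>0$. Suppose that along this sequence*

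$$\frac{G_0}{S_N}\to0,\qquad\liminf\frac{f(X_i^{N+j})-f(X_i^j)}{S_N}\ge0\quad\text{for all fixed }i,j. \tag{18}$$

*Then some closed, proper, convex function on $\ell^2$ that is bounded below has a trajectory with $G_k\ge1$ for all $k$.*

*Proof.* We place $N$ time shifts side by side. For $\alpha=(k,i)$ put

$$\hat g_\alpha=\frac{(g_i^k,\dots,g_i^{k+N-1})}{\sqrt{S_N}},\qquad\hat X_\alpha=\frac{(X_i^k,\dots,X_i^{k+N-1})}{\sqrt{S_N}},\qquad\hat f_\alpha=\frac1{S_N}\sum_{j<N}\big(f(X_i^{k+j})-f(X_1^j)\big).$$

These vectors obey the linear relations in (2). By (1),

$$\hat f_\beta\ge\hat f_\alpha+\langle\hat g_\alpha,\hat X_\beta-\hat X_\alpha\rangle-\tfrac c2\|\hat X_\beta-\hat X_\alpha\|^2 .$$

By Lemma 5.1, $\|\hat g_\alpha\|$ and $|\hat f_\alpha|$ are bounded for each fixed $\alpha$. Furthermore,

$$\sum_i\|\hat g_{(k,i)}\|^2\ge1-\frac{S_k}{S_N}\to1,\qquad\hat f_{(k,i)}-\hat f_{(0,i)}=\frac1{S_N}\sum_{j<k}\big(f(X_i^{N+j})-f(X_i^j)\big). \tag{19}$$

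Pass to a diagonal subsequence along which every $\langle\hat g_\alpha,\hat g_\beta\rangle$ converges and every $\hat f_\alpha$ converges to some $\varphi_\alpha$. The limiting kernel is positive semidefinite, so it is the Gram matrix of vectors $g_\alpha\in\ell^2$.

Define $x^k$ and $X_\alpha$ from these vectors by the linear relations in (2), with $x^0=0$. Each difference $X_\beta-X_\alpha$ is a fixed finite combination of the $g$'s. Passing to the limit therefore gives

$$\varphi_\beta\ge\varphi_\alpha+\langle g_\alpha,X_\beta-X_\alpha\rangle .$$

By (18) and (19), $\varphi_{(k,i)}\ge\varphi_{(0,i)}$. Consequently

$$\varphi(z)=\max\Big\{\min_i\varphi_{(0,i)},\ \sup_\alpha\big(\varphi_\alpha+\langle g_\alpha,z-X_\alpha\rangle\big)\Big\}$$

is closed, convex and bounded below, with $\varphi(X_\alpha)=\varphi_\alpha$ and $g_\alpha\in\partial\varphi(X_\alpha)$. By (19), this trajectory has $G_k\ge1$. □

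**Theorem 5.3** (Equivalence theorem)**.** *For a method with diagonally stable $A$ the following are equivalent:*

a) *For every closed, proper, convex function on $\ell^2$ that is bounded below, every trajectory satisfies $g_i^k\to0$ for all $i$.*

b) *The method is strongly gradient stable, with a continuous function $V$.*

*Proof.* If b) holds, then (3) and (5) give $\nabla e(x^k)\to0$, and a) follows from Lemma 5.1.

Assume a). By Lemma 5.2, no sequence satisfies (18). We draw two consequences, writing $\epsilon_k=e(x^k)$.

First, if $c$ is small enough and $f\in\Gamma_c$ is bounded below, then $\sum_kG_k<\infty$ on every trajectory. Otherwise, for all large $n$ we find $f\in\Gamma_{1/n}$ with $\inf f=0$, a trajectory, and an index $N$ with $S_N>n(G_0+\epsilon_0)$. By Lemma 5.1, $f(X_i^j)/S_N\to0$ for fixed $j$, while $f(X_i^{N+j})\ge0$. So (18) holds, which is impossible.

Second, for some large $n$, all trajectories of all $f\in\Gamma_{1/n}$ satisfy

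$$S_N\le n(\epsilon_0-\epsilon_N)+n^2(G_0+G_N)\qquad(N\ge0). \tag{20}$$

Suppose that this fails for all large $n$. Lemma 5.1 gives $|\epsilon_0-\epsilon_N|\le CS_N$. Each counterexample then has $S_N>0$ and

$$\frac{G_0+G_N}{S_N}\le\frac{1+Cn}{n^2},\qquad\frac{\epsilon_N-\epsilon_0}{S_N}\ge-\frac1n .$$

For fixed $j$, the difference $f(X_i^{N+j})-f(X_i^j)$ equals $\epsilon_N-\epsilon_0$ up to a bounded multiple of $G_0+G_N$. Again (18) holds, which is impossible.

Now let $c$ be small enough for both conclusions, and let $f\in\Gamma_c$ be bounded below. Using the trajectory that starts at $x$, define

$$V(x)=\sup_{N\ge0}\Big\{\epsilon_N-nG_N+\frac{S_N}n\Big\}.$$

By (20) and the term $N=0$, we have $|V(x)-e(x)|\le nG_0$. The terms $N\ge1$ give $V(x)\ge V(x^+)+G_0/n$. Since $G_N\to0$, we have $V\ge\inf f$, and hence $V(x)\ge\inf f+G_0/n$. It follows that

$$e(x)-\inf f\le(1+n^2)\big(V(x)-\inf f\big).$$

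Together with Lemma 5.1 and $\|X_i^k-X_j^k\|^2\le CG_k$, these inequalities prove (3), (4) and (5).

Finally, let $V_K$ be the maximum of the terms with $N\le K$. It is continuous in $x$, as is $G_K$. Applying (20) from $x^K$ shows that $V_K\le V\le V_K+2nG_K$. Since $G_K\to0$ at every point, $V$ is continuous. □

### 5.2. Examples

In the examples we take $\lambda=1$. The functions are convex, so replacing $f$ by $f/\lambda$ produces the same behavior at every step size.

**Example 5.4** (Regularization is necessary)**.** Consider the midpoint rule, which is the one-stage Gauss method. Let $f(x)=3x^2$ for $x\ge0$ and $f(x)=Kx^2$ for $x<0$, where $K>0$. A point $x>0$ is mapped to $-x/2$, so $f$ is multiplied by the arbitrary factor $K/12$.

For $f(x)=|x|$ and $|x|\le\frac12$, the stage point is the minimizer $0$, while $x^+=-x$. This explains why (4) is stated at the stages.

**Example 5.5** (A-stability is not sufficient)**.** The three-stage Lobatto IIIB method has

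$$A=\begin{pmatrix}1/6&-1/6&0\\1/6&1/3&0\\1/6&5/6&0\end{pmatrix},\qquad b=\big(\tfrac16,\tfrac23,\tfrac16\big).$$

It is A-stable and has the same stability function as the two-stage Gauss method. Let $f$ be a smooth, strongly convex function with

$$f'(-\tfrac16)=2,\qquad f'(-\tfrac23)=1,\qquad f'(-\tfrac76)=-6 .$$

From $x=0$, the points $X=(-\frac16,-\frac23,-\frac76)$ solve (2), and $x^+=0$. Yet $f'(0)>2$. The method has a spurious fixed point and is not gradient stable.

**Example 5.6** (Algebraic stability is not necessary)**.** Let $A=\operatorname{diag}(1,2)$ and $b=(\frac32,-\frac12)$. This second order method combines two $\theta$-methods. It is gradient descent with unit step on $u=\frac32e_1f-\frac12e_2f$.

For convex $f$ we have $u\ge e_1f$ and $u(x^+)\le u(x)-\frac14\|\nabla u(x)\|^2$. Monotonicity gives $\langle g_1-g_2,2g_2-g_1\rangle\ge0$, hence $\|g_2\|\le\|g_1\|\le\|\nabla u(x)\|$. By Theorem 5.3 the method is strongly gradient stable, despite its negative weight.

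## 6. Final remarks

We showed that descent on a regularized objective, which [HLO20] exhibited for the $\theta$-method, holds for every algebraically stable Runge–Kutta method under a step restriction involving only the weak convexity. Among diagonally stable methods, we characterized strong gradient stability by convergence on convex problems.

The function $V$ is built from the future of the trajectory, so it is a tool for analysis and not a quantity to monitor. We have not optimized $\kappa$, and the constant in Theorem 5.3 comes from a compactness argument. For $\theta\ge\frac12$, the $\theta$-method does not increase its envelope anywhere in the range $c\lambda\theta<1$. The largest admissible $\kappa$ for the higher order Gauss and Radau methods remains to be determined.
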